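# Regular Ultrametric Graphons of Growing Depth: An Exponential Law for Commute Times and Its Spectral Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed ultrametric graphon, Morán Ledezma showed that the spectrum and commute times of a sampled network are asymptotically those of its deterministic counterpart. We determine how far this extends when the number $M$ of levels may grow. We treat level-regular trees of bounded branching whose smallest communities are cliques, and in which a fixed fraction of the expected edges leaving a community stay in its parent.

If every vertex and every proper community has $\gg\log(M+1)$ expected outgoing edges, the random and deterministic effective resistances between two vertices satisfy $\log(1+R_r)/R_d\to1$ in probability. The deterministic commute time is therefore correct exactly when $R_d\to0$, and it can be exponentially too small. We also obtain a necessary and sufficient condition for the commute-time collapse.

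Under a stronger edge condition that ensures connectivity, suppose that $M\to\infty$ and that the deterministic resistance across the root tends to $\tau<\infty$. Then the random pseudo-inverse Laplacian is asymptotic in operator norm to $e^\tau$ times the deterministic one. For two such communities of equal size and comparable spectral gaps, we compute the detectability threshold of the Fiedler vector. Its ratio to the deterministic threshold can be any number in $(1/2,\infty)$.

## 1 Introduction

An ultrametric graphon models nested communities by letting the probability of an edge depend only on the smallest community containing both endpoints. The expected Laplacian of a sample can be diagonalized explicitly. Morán Ledezma [1] used this to describe the eigenvalues and pseudo-inverse of the random Laplacian, to locate a detectability threshold $p^*=\min_i\rho_i$, and to show that commute times depend asymptotically only on degrees.

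In [1] the hierarchy is fixed while the network grows. A hierarchy can also grow by acquiring levels, and the deterministic formulas still make sense in that case. One might expect them to remain accurate as long as the edge counts between communities concentrate. We show that they do not, and we compute the correction.

### 1.1 Commute times and spectra of large graphs

Von Luxburg, Radl and Hein [2] established the collapse of commute times in several random graph models. Finer results are known for Erdős–Rényi graphs [3], and average resistances of graphon samples are studied in [4].

Matrix concentration, as used in spectral sparsification [5, 6], shows that sampling preserves resistances when all deterministic edge resistances are $o(1/\log N)$, where $N$ is the number of vertices. Lei, Li and Lou [7] prove exact recovery by Fiedler vectors in sparse hierarchical models with boundedly many communities. The threshold $p^*$ goes back to Chen and Hero [8]. In all these settings the random network follows its mean to first order.

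### 1.2 Hierarchical and long-range percolation

Deep ultrametric samples are finite versions of hierarchical percolation [9, 10], where Dawson and Gorostiza [11] studied recurrence and transience.

The closest work is that of Ding, Fan and Huang [12, 13] on critical long-range percolation on $\mathbb Z$. There the mean network has logarithmic resistances, and they prove that the sampled resistances grow polynomially. Their exponent is not explicit, and their estimates hold up to constants. In the ultrametric setting we obtain an exact law, including the crossover out of the deterministic regime, together with its effect on the spectrum.

Our upper bound lifts flows from a contracted graph, as in [13, Section 2], but without losing a constant factor at each step. Discarding defective blocks scale by scale is a standard device in percolation; see [9].

## 2 Main results and organization

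Section 3 defines the model. We assume throughout that the tree is level-regular with bounded branching, that its smallest communities are cliques, and that a fixed fraction of the expected edges leaving a community end in a sibling. Sections 4 and 5 construct flows and potentials with matching energies.

The central result is the *exponential law* (Theorem 6.1). If every vertex and every proper community has $\gg\log(M+1)$ expected outgoing edges, then for any given vertices $x\ne y$,
$$R_r(x,y)=\exp\bigl((1+o(1))R_d(x,y)\bigr)-1$$
in probability. It yields an exact criterion for the collapse (Corollary 6.2). The law fails when communities have only a small multiple of $\log M$ outgoing edges (Proposition 6.3).

The law has a heuristic explanation in the spirit of effective medium theory [14]. The current through a sampled edge has to be collected at one endpoint and spread out from the other. The edge therefore acts as a resistor of size $1+R_r$, where $R_r$ comes from the lower levels. Adding a level gives $dR_r=(1+R_r)\,dR_d$.

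The spectral results assume $M\to\infty$, a stronger edge condition (Hypothesis 3), and that the deterministic resistance across the root tends to $\tau<\infty$. Theorem 7.1 states that
$$\|L_r^+-e^{\tau}L_d^+\|=o(\|L_d^+\|).$$
In particular, sampling multiplies the algebraic connectivity by $e^{-\tau}$.

Finally, we join two such communities of equal size, with limits $\tau_1,\tau_2$ and comparable deterministic normalized gaps $\rho_1,\rho_2$. Theorem 8.2 shows that the detectability threshold moves from $\min_i\rho_i$ to
$$p_{\rm eff}=\frac{e^{\tau_1}+e^{\tau_2}}2\,\min_i e^{-\tau_i}\rho_i .$$

These results concern sequences of graphons. They delimit the extensions of [1] and do not contradict its statements for a fixed graphon.

## 3 Regular ultrametric graphons

### 3.1 The model

Take integers $M\ge1$, $m\ge2$ and $b_1,\dots,b_M\ge2$, and put
$$n_{-1}=1,\qquad n_0=m,\qquad n_k=b_kn_{k-1},\qquad N=n_M.$$
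For $0\le k\le M$, divide $[0,1]$ into $N/n_k$ equal intervals of *level* $k$. Unlike [1], we count levels from the bottom.

**Definition 3.1.** A *regular ultrametric graphon* is given by $W(x,y)=w_k$ when the smallest of these intervals containing $x$ and $y$ has level $k$. Here $0<w_k\le1$ and $w_0=1$. We call $k$ the level of the pair $x,y$.

The condition $w_0=1$ is the hypothesis used for random walks in [1]. Let $V$ consist of $N$ equidistant points, so that a community of level $k$ has $n_k$ vertices. Single vertices are communities of level $-1$.

Join distinct $x,y\in V$ independently with probability $W(x,y)$. Let $L_r$ be the positive semidefinite Laplacian of this graph, and let $L_d=\mathbb EL_r$. For $S\subseteq V$, the Laplacians of the induced networks are $L_r^S$ and $L_d^S$. All parameters may depend on $N$.

We use standard facts about electrical networks [15]. On a connected network, for $f$ of sum zero, $\langle f,L^+f\rangle$ is the least energy of a flow with divergence $f$. The resistance $R(x,y)$ is the case $f=\delta_x-\delta_y$, and it is infinite between different components. Dirichlet's principle gives
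$$\frac1{R(x,y)}=\min_{h(x)-h(y)=1}\langle h,Lh\rangle,\qquad \frac1{1+R(x,y)}=\min_h\Bigl\{\langle h,Lh\rangle+(h(x)-h(y)-1)^2\Bigr\}.\tag{1}$$
For the chain with generator $-L$, the commute time equals $R(x,y)$ times the size of the component.

### 3.2 The spectrum and the deterministic resistances

**Proposition 3.2** ([1, Proposition 3.2]). *Let $S\subseteq V$, and let $K$ be a community of level $k\ge0$. Every function supported on $S\cap K$, constant on $S\cap K'$ for each child $K'$ of $K$, and of sum zero lies in the eigenspace of $L_d^S$ with eigenvalue*
$$\lambda^S(K)=w_k|S\cap K|+\sum_{y\in S\setminus K}W(x,y),\qquad x\in K.$$

These functions and the constants span $\mathbb R^S$. For $0\le k\le M$ define
$$a_k=(n_k-n_{k-1})w_k,\qquad \Lambda_k=\sum_{j\ge k}a_j,\qquad c_k=n_{k-1}\Lambda_k,$$
and put $\Lambda_{M+1}=0$. Then $c_k$ is the expected number of edges leaving a community of level $k-1$, and $d=c_0$ is the expected degree.

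Let $P_k$ average over communities of level $k$, and let $E_k=P_{k-1}-P_k$. This projector has constant diagonal $e_k=1/n_{k-1}-1/n_k$. Proposition 3.2 gives
$$L_d=\sum_{k=0}^M\lambda_kE_k,\qquad \lambda_k=n_kw_k+\Lambda_{k+1}\in[\Lambda_k,2\Lambda_k].$$
A pair of level $\ell$ therefore has deterministic resistance
$$R_d(x,y)=R_\ell:=\sum_{k<\ell}r_k+\frac2{n_{\ell-1}\lambda_\ell},\qquad r_k:=\frac{2e_k}{\lambda_k}\in\Bigl[\frac1{2c_k},\frac2{c_k}\Bigr].\tag{2}$$
The last term of $R_\ell$ lies between $r_\ell$ and $2/c_\ell$.

### 3.3 Hypotheses and examples

**Hypothesis 1.** There is a constant $A\ge2$ such that $b_k\le A$ and $\Lambda_k\le Aa_k$ for all $k$.

**Hypothesis 2.** The number $c=\min_kc_k$ satisfies $c/\log(M+1)\to\infty$.

Both are assumed throughout, except that Proposition 6.3 drops Hypothesis 2. They hold for every fixed regular graphon as $m\to\infty$. The spectral results use a stronger form of Hypothesis 2.

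**Hypothesis 3.** $\min_k c_k/(M-k+\log(M+1))\to\infty$.

Hypothesis 1 and the bound $a_k\ge n_kw_k/2$ imply
$$\Lambda_{k+j}\le(1-1/A)^j\Lambda_k,\qquad w_k\le2\Lambda_0/n_k\le 2A\,2^{-k}.\tag{3}$$

**Example 3.3.** Let $M\to\infty$, $b_k=2$ and $m=M^2$. Put $w_k=\sigma_k/n_{k-1}^2$ for $k\ge1$, where $M^2\ge\sigma_1\ge\dots\ge\sigma_M>0$. Thus $\sigma_k$ is the expected number of edges between two siblings. Hypothesis 1 holds, and for $k\ge1$,
$$c_k=\sum_{j\ge k}2^{k-j}\sigma_j,\qquad r_k=\frac1{\sigma_k+c_k}.$$

(a) If $\sigma_k=\sigma\gg\log M$, then Hypothesis 2 holds, and $R_\ell\sim\ell/(3\sigma)$ as $\ell\to\infty$.

(b) For constants $\tau,\beta>0$, take
$$\sigma_k=\frac{(M-k)\log M}{3\tau}+\beta\log^2M .$$
Then Hypothesis 3 holds and $R_M=\sum_k1/(3\sigma_k)+o(1)\to\tau$. By Chernoff's inequality and a union bound, all edge counts between siblings are $1+o(1)$ times their means, with high probability.

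## 4 Flows on hierarchical community networks

Fix $\varepsilon\in(0,1/10)$ and an even integer $s$ that is large in terms of $\varepsilon$ and $A$. Constants $C,\gamma>0$ may depend on these three parameters.

### 4.1 Stages and cores

A *staging* is a sequence $-1=t_0<t_1<\dots<t_q=M$ such that every *stage* $T_i=(t_{i-1},t_i]$ has at most $2s$ levels, and at least $s$ levels if $i\ge2$. Communities of level $t_i$ are called *$i$-cells*. The *subcells* of an $i$-cell are the $(i-1)$-cells in it.

For an $i$-cell $I$ and $k\in T_i$, the eigenvalue of $L_d^I$ at level $k$ is
$$\lambda_k^\circ=\lambda_k-\Lambda_{t_i+1}\ge n_kw_k\ge\Lambda_k/A\ge\lambda_k/(2A).$$

**Lemma 4.1.** *For any weights $u_k\ge0$ there is a staging with*
$$\sum_ku_k\Bigl(\frac{\lambda_k}{\lambda_k^\circ}-1\Bigr)\le\frac{A^2}s\sum_ku_k .$$

*Proof.* Choose a residue $o$ modulo $s$ uniformly, and cut at every $t\equiv o$ with $0\le t\le M-s$. This is a staging. In the last stage $\lambda_k^\circ=\lambda_k$. In any other stage, (3) gives
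$$\lambda_k/\lambda_k^\circ-1\le A(1-1/A)^{t_i-k},\qquad t_i-k=(o-k)\bmod s.$$
The average of this bound over $o$ is at most $A^2/s$. ∎

We define a *core* $S(I)\subseteq I$ for each cell. A vertex is its own core. A $1$-cell has core $I$ if $L_r^I\succeq(1-\varepsilon)L_d^I$, and an empty core otherwise.

For $i\ge2$, the core of an $i$-cell $I$ is the union $U$ of the cores of its subcells, provided that:

1. at most one subcell has an empty core;
2. $|U|\ge(1-\varepsilon)|I|$;
3. for all subcells $J\ne J'$, at least $(1-\varepsilon)|S(J)||S(J')|W(J,J')$ edges join $S(J)$ to $S(J')$.

Otherwise the core is empty. The core depends only on edges inside $I$, and a nonempty core induces a connected graph.

**Lemma 4.2.** *Uniformly over stagings and cells, $\mathbb E|S(I)|/|I|\to1$. Under Hypothesis 3, $\mathbb P(S(V)=V)\to1$.*

*Proof.* Put $\eta_i=C\max_{k\in T_i}e^{-\gamma c_k}$. We first show that $\eta_i$ bounds the probability of a failure caused by the edges of stage $i$.

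*Higher stages.* Let $i\ge2$, and condition on the graphs inside the subcells. We have $n_{k-1}n_kw_k\ge c_k/A$, and $n_k\le A^{2s}n_{t_{i-1}}$ for $k\in T_i$. So the edge count between two nonempty cores that meet at level $k$ is binomial with mean at least $c_k/(4A^{4s+1})$. By Chernoff's inequality, condition 3 fails with probability at most $\eta_i$.

*The first stage.* For two cliques $J,J'$ in a $1$-cell $I$, let $\nu$ be the expected number of edges between them. Let $Z$ be the centered Laplacian of those edges. For a small constant $\vartheta$, require that the edge count be within $\vartheta\nu$ of $\nu$ and that $\|Z\|\le\vartheta m$.

Chernoff's inequality handles the first requirement as above. The matrix $Z$ has dimension $2m$, its independent summands have norm at most $2$, and its variance parameter is at most $m$. The matrix Bernstein inequality [6] therefore gives
$$\mathbb P(\|Z\|>\vartheta m)\le4me^{-\vartheta^2m/4}.$$
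Since $m\ge c_0/A$, both requirements hold for all pairs of cliques in $I$ with probability at least $1-\eta_1$.

Write a function on $I$ as $f=g+h$ with $g=P_0f$, and let $D=g|_J-g|_{J'}$. The entries of $Zg$ are $\pm DZ_{xx}$, where $|Z_{xx}|\le\vartheta m$ and $\sum_x|Z_{xx}|\le6\nu$. Hence
$$|\langle f,Zf\rangle|\le\vartheta\nu D^2+2\sqrt{6\vartheta m\nu}\,|D|\,\|h\|+\vartheta m\|h\|^2 .$$
Also $\langle f,L_d^If\rangle\ge\nu D^2+m\|h\|^2$. Summing over the boundedly many pairs shows that $L_r^I\succeq(1-\varepsilon)L_d^I$ if $\vartheta$ is small enough.

*Under Hypothesis 3.* There are at most $A^{M-t_i}$ cells of index $i$. The probability of any failure of the two kinds above is thus at most $C\sum_kA^{M-k}e^{-\gamma c_k}=o(1)$. When there is none, all cores are full.

*Under Hypothesis 2.* Here $\eta:=\sum_i\eta_i\to0$. For an $i$-cell, let $X_i=1-|S(I)|/|I|$ have mean $\mu_i$ and variance $v_i$, and let $p_i=\mathbb P(X_i=1)$. All three numbers are at most $\eta_1$ when $i=1$.

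For $i\ge2$, unless the core is empty, $X_i$ equals an average of at least $2^s$ independent copies of $X_{i-1}$. Therefore
$$\mu_i\le\mu_{i-1}+p_i,\qquad v_i\le\mathbb E(X_i-\mu_{i-1})^2\le2^{-s}v_{i-1}+p_i .$$
Suppose $\mu_{i-1}\le\min(\varepsilon/2,A^{-4s}/16)$. A union bound for condition 1 and Chebyshev's inequality for condition 2 give
$$p_i\le A^{4s}p_{i-1}^2+4\varepsilon^{-2}2^{-s}v_{i-1}+\eta_i .$$
Since $p_{i-1}\le\mu_{i-1}$ and $p_{i-1}\le4v_{i-1}$, the first term is at most $v_{i-1}/4$. For large $s$, both $p_i$ and $v_i$ are then at most $\eta_i+v_{i-1}/2$.

Summing gives $\sum_{j\le i}v_j\le2\eta$ and $\mu_i\le2\eta$. For large $N$ the supposition therefore persists, and $\mu_i\le2\eta$ for every $i$ by induction. ∎

Suppose $S(I)\ne\emptyset$. Let $H_I$ be the multigraph obtained from the graph on $S(I)$ by contracting the core of each subcell. For $f$ of sum zero on $S(I)$, let $Q_I(f)$ be the least energy of a flow in $H_I$ whose divergence is the contraction of $f$. This is a nonnegative quadratic form. Let $\pi_I$ be the uniform distribution on $S(I)$, and put
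$$\Delta_i=(1-\varepsilon)^{-4}\sum_{k\in T_i}\frac{2e_k}{\lambda_k^\circ}.$$

**Lemma 4.3.** *For an $i$-cell with nonempty core, the average of $Q_I(\delta_x-\pi_I)$ over $x\in S(I)$ is at most $\Delta_i/2$. If $S(I)=I$, this bound holds for every $x$.*

*Proof.* Write $S=S(I)$, and let $\Pi$ average over the cores of the subcells. By Proposition 3.2, $\Pi$ commutes with $L_d^S$. The definition of the core gives
$$Q_I(f)\le(1-\varepsilon)^{-1}\langle\Pi f,(L_d^S)^+\Pi f\rangle.\tag{4}$$
This proves the claim when $S=I$, which includes the case $i=1$.

In general, the average is at most
$$\frac{\operatorname{tr}\Pi(L_d^S)^+}{(1-\varepsilon)|S|}\le\frac1{(1-\varepsilon)^2|I|}\sum_{k\in T_i}\sum_K\frac{b_k-1}{\lambda^S(K)},$$
where $K$ runs over the communities of level $k$ that meet $S$. The number of all communities of level $k$ in $I$, multiplied by $b_k-1$, is $|I|e_k$. If no subcell has an empty core, then $\lambda^S(K)\ge(1-\varepsilon)\lambda_k^\circ$ and we are done.

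Otherwise let $J_0$ be the exceptional subcell, and let $j$ be the level of the smallest community containing $K$ and $J_0$. The contribution of $J_0$ to $\lambda_k^\circ$ is $w_j|J_0|$, while $\lambda_k^\circ\ge a_j\ge w_jn_j/2$. If $j>t_{i-1}+s/2$, it follows that
$$\lambda^S(K)\ge(1-\varepsilon)(1-2^{1-s/2})\lambda_k^\circ .$$
The remaining $K$ form a fraction at most $2^{-s/2}$ of their level. They satisfy $\lambda^S(K)\ge w_kn_k/4\ge\lambda_k^\circ/(8A)$. The claim follows for large $s$. ∎

### 4.2 Lifting a flow through the stages

By symmetry, the law of $R_r(x,y)$ depends only on the level $\ell$ of the pair. Here and in Section 5 we choose $(x,y)$ uniformly among pairs of distinct vertices of level $\ell$, independently of the graph.

**Proposition 4.4.** *Fix $\varepsilon'>0$. In each statement below, $\mathcal A$ is a suitable event with $\mathbb P(\mathcal A)\to1$.*

*(a) We have $\mathbb E[1+R_r(x,y)\mid\mathcal A]\le e^{(1+\varepsilon')R_\ell}$.*

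*Assume also Hypothesis 3 and $R_M=O(1)$. Then the following hold, with the graph connected on $\mathcal A$.*

*(b) For every deterministic unit vector $\varphi\in\operatorname{ran}E_\ell$,*
$$\mathbb E[\langle\varphi,L_r^+\varphi\rangle\mid\mathcal A]\le(1+\varepsilon')e^{R_\ell}/\lambda_\ell .$$

*(c) There are constants $C$ and $\varsigma<1$, and a single event $\mathcal A$, such that for all $\ell$ and $k$,*
$$\mathbb E[R_r(x,y)^4\mid\mathcal A]\le C,\qquad \mathbb E\bigl[\|(L_r^+)^{1/2}E_k\|\bigm|\mathcal A\bigr]\le C\varsigma^{M-k}\lambda_M^{-1/2}.$$

*Proof.* Let $T_j$ be the stage containing $\ell$, and let $f$ be $\delta_x-\delta_y$ or $\varphi$.

In (a), let $I$ be the $j$-cell containing $x$ and $y$. Let $\mathcal A$ be the event that $x,y\in S(I)$ and no subcell of $I$ has an empty core. In (b) and (c), let $\mathcal A=\{S(V)=V\}$. Lemma 4.2 gives $\mathbb P(\mathcal A)\to1$.

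*Conditioning.* Call the set of edges counted in condition 3 for a pair $J,J'$ a *bundle*. Reveal the graphs inside the $1$-cells and then, working upward, the sizes of all bundles. This determines the cores and the networks $H_I$. Conditionally, the bundles are independent uniform subsets of the sets $S(J)\times S(J')$, of the given sizes.

When $f=\delta_x-\delta_y$, also reveal the $(j-1)$-cells of $x$ and $y$ and whether $\mathcal A$ holds. On $\mathcal A$, the pair $(x,y)$ is uniform on a product of two cores. We treat it as an additional independent bundle, with one edge carrying current $1$.

*The flow.* For $i=j,j-1,\dots,1$, route the divergence that is still unmet by the electrical flow in each $H_I$, where $I$ runs over the $i$-cells. After step $i$, the unmet divergence is supported on the cores of the $(i-1)$-cells and sums to zero on each. After step $1$ we have a flow with divergence $f$. All edges of a bundle carry the same current.

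Let $\Phi_i$ be the energy used in the steps above $i$, including the additional edge if there is one. Thus $\Phi_0$ is an upper bound for $1+R_r(x,y)$ or $\langle\varphi,L_r^+\varphi\rangle$, respectively.

On $\mathcal A$, the networks used in step $j$ dominate $(1-\varepsilon)^3$ times the contracted deterministic networks. The energy of that step is therefore at most
$$(1-\varepsilon)^{-3}\sum_{k\in T_j}\|E_kf\|^2/\lambda_k^\circ .\tag{5}$$

*One further step.* Let $i<j$. Let $\mathcal F_i$ consist of the information above, the numbers of bundle edges between all pairs of $i$-cells, and the $i$-cells of $x$ and $y$. The currents of the earlier steps are $\mathcal F_i$-measurable. Given $\mathcal F_i$, the bundle edges between two $i$-cells form a uniform subset of the product of their cores, independently for different pairs.

Index the ends of these edges by $a$. Let $x_a$ be the position of an end and $\theta_a$ the current entering there, so that $\sum_a\theta_a^2=2\Phi_i$. The unmet divergence has sum zero on each $i$-cell $I$. In the case $f=\varphi$, the function $f$ is constant on $I=S(I)$. So in both cases the unmet divergence on $I$ equals
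$$\sum_{a:\,x_a\in I}\theta_a(\delta_{x_a}-\pi_I).$$

To bound the expectation of a convex function of these vectors, we may sample the edges with replacement. This is Hoeffding's comparison [16], and we recall the reason. Draw independent uniform elements until $n$ distinct ones have appeared. Given this uniform $n$-set, each of the first $n$ draws is uniform on it. Hence the sum over the set is a conditional expectation of the sum over the first $n$ draws, and Jensen's inequality applies.

With replacement, the vectors $\delta_{x_a}-\pi_I$ are independent and centered. Lemma 4.3 yields
$$\mathbb E[\Phi_{i-1}\mid\mathcal F_i]\le\Phi_i+\sum_a\theta_a^2\,\frac{\Delta_i}2=(1+\Delta_i)\Phi_i .\tag{6}$$
If all cores are full, each of these vectors satisfies $Q_I\le\Delta_i/2$. Symmetrization and Khintchine's inequality in Hilbert space then give, for every $p\ge1$,
$$\mathbb E[\Phi_{i-1}^p\mid\mathcal F_i]^{1/p}\le(1+C_p\Delta_i)\Phi_i .\tag{7}$$

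*Proof of (a).* For $k<\ell$ we have $\|E_kf\|^2=2e_k$. By (5) and (6),
$$\mathbb E[\Phi_0\mid\mathcal A]\le\exp\Bigl((1-\varepsilon)^{-4}\sum_k\|E_kf\|^2/\lambda_k^\circ\Bigr).$$
Apply Lemma 4.1 with $u_k=\|E_kf\|^2/\lambda_k$, whose sum is $R_\ell$. Then take $\varepsilon$ small and $s$ large.

*Proof of (b).* In the same way,
$$\mathbb E[\Phi_0\mid\mathcal A]\le\frac{(1-\varepsilon)^{-3}}{\lambda_\ell^\circ}\exp\Bigl((1-\varepsilon)^{-4}\sum_{k<\ell}r_k\frac{\lambda_k}{\lambda_k^\circ}\Bigr).$$
Apply Lemma 4.1 with $u_k=r_k$ for $k<\ell$, $u_\ell=1$, and all other weights zero. These weights have bounded sum, so small $\varepsilon$ and large $s$ again suffice.

*Proof of (c).* Fix any staging. Since $\sum_i\Delta_i=O(1)$, estimates (5) and (7) bound every fixed moment of $R_r(x,y)$. They also bound every fixed moment of $\lambda_k$ times the energy of the flow built for a unit vector in $\operatorname{ran}E_k$.

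Let $k\in T_i$ with $i\ge2$. For each $i$-cell $I$, choose an orthonormal basis of the functions in $\operatorname{ran}E_k$ supported on $I$. It has at most $A^{2s}$ elements, and their flows stay inside $I$. Let $Y_I$ be the sum of their energies.

Flows in different cells use disjoint edges. By linearity and Cauchy–Schwarz, $\|(L_r^+)^{1/2}E_k\|^2\le\max_IY_I$. Bounding the maximum by the $\ell^p$ norm and using (3),
$$\mathbb E[\max_IY_I\mid\mathcal A]\le C_p\frac{A^{(M-k)/p}}{\lambda_k}\le\frac{2C_p}{\lambda_M}\bigl(A^{1/p}(1-1/A)\bigr)^{M-k}.$$
Choose $p$ so that $\varsigma^2:=A^{1/p}(1-1/A)<1$. For $k\in T_1$, the bound $\|(L_r^+)^{1/2}E_k\|^2\le C/\lambda_k$ holds on $\mathcal A$ directly by (5). ∎

## 5 Potentials on hierarchical community networks

The dual construction also runs from the top of the tree downward. At each step we adjust the potential near the endpoints of the edges already present.

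**Proposition 5.1.** *Fix $\varepsilon'>0$. On an enlarged probability space there are events $\mathcal B$ with $\mathbb P(\mathcal B)\to1$ such that the following hold for large $N$.*

*(a) We have $\mathbb E[(1+R_r(x,y))^{-1};\mathcal B]\le(1+\varepsilon')e^{-(1-\varepsilon')R_\ell}$.*

*(b) For every deterministic unit vector $\varphi\in\operatorname{ran}E_\ell$, there is a random $h\in\varphi+\sum_{k<\ell}\operatorname{ran}E_k$ with*
$$\mathbb E[\langle h,L_rh\rangle;\mathcal B]\le(1+\varepsilon')e^{-(1-\varepsilon')R_\ell}\lambda_\ell,\qquad\mathbb E[\|h-\varphi\|^2;\mathcal B]\to0 .$$

*Proof.* Fix a small $\varepsilon>0$. By (3), there is a constant $k_0$ such that $1-e^{-(1+\varepsilon)w_k}\ge w_k$ for $k>k_0$. If $\ell\le k_0+1$, then $R_\ell=o(1)$ and both claims are immediate, with $h=\varphi$. Assume $\ell>k_0+1$.

Couple the edges of level above $k_0$ inside a multigraph with independent Poisson multiplicities of means $(1+\varepsilon)w_k$. We use only functions $h$ that are constant on communities of level $k_0$. Let $\Phi(h)$ be the Dirichlet energy of $h$ in the multigraph. It is at least $\langle h,L_rh\rangle$.

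In case (a), add the term $(h(x)-h(y)-1)^2$ to $\Phi$, regard it as the squared gradient of an additional edge, and start from $h=0$. In case (b), start from $h=\varphi$. The initial expected energies are $1$ and $(1+\varepsilon)\lambda_\ell$.

*Windows and degrees.* Since $r_k\le2/c\to0$, we can divide $(k_0,\ell-1]$ into at most $1+R_\ell/\varepsilon$ windows $(u',u]$, each with $\sum r_k\le2\varepsilon$.

Put $D_u=(M+5)\Lambda_{u+1}$. Let $\mathcal B_u$ be the event that every community of level $u$ has at most $D_un_u=(M+5)c_{u+1}$ outgoing edges, counting the additional edge. Each count is at most one plus a Poisson variable of mean at most $2c_{u+1}$. It exceeds the bound with probability at most
$$\exp\bigl(2(e-1)c_{u+1}+1-(M+5)c_{u+1}\bigr)\le e^{-Mc}.$$
There are at most $2A^M$ communities of nonnegative level. Hence $\mathcal B=\bigcap_{k_0\le u<\ell}\mathcal B_u$ has probability tending to one.

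*One window.* Let $\mathcal H_u$ record the edge counts between communities of level $u$, and the communities of that level containing $x$ and $y$. Call edges between different such communities *old*, including the additional edge. Given $\mathcal H_u$, the ends of the old edges are independent and uniform in their communities. The remaining edges are independent of them.

Suppose that $h$ is $\mathcal H_u$-measurable and constant on communities of level $u$, and that $\mathcal B_u$ holds. For each end $a$ of an old edge, let $x_a$ be its position and $\theta_a$ the gradient of that edge, signed from this end. Then $\sum_a\theta_a^2=2\Phi(h)$. Define
$$f=\sum_a\theta_a\delta_{x_a},\qquad\omega_k=(1+\varepsilon)\lambda_k+2D_u,\qquad\Gamma=\sum_{u'<k\le u}\frac{E_k}{\omega_k},\qquad\phi=\Gamma f .$$
Let $g=\sum_ke_k/\omega_k$ be the diagonal entry of $\Gamma$. The function $h-\phi$ is $\mathcal H_{u'}$-measurable and constant on communities of level $u'$. Moreover,
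$$\Phi(h-\phi)=\Phi(h)-2\langle f,\phi\rangle+\sum_{e\text{ old}}(\nabla_e\phi)^2+\sum_{e\text{ not old}}(\nabla_e\phi)^2 .$$

We take expectations given $\mathcal H_u$. For $k\le u$, the vectors $E_k\delta_{x_a}$ are independent and centered, so $\mathbb E\|E_kf\|^2=2e_k\Phi(h)$. Therefore
$$\mathbb E\langle f,\phi\rangle=2g\,\Phi(h),\qquad\mathbb E\sum_{e\text{ not old}}(\nabla_e\phi)^2\le2\Phi(h)\sum_k\frac{(1+\varepsilon)\lambda_ke_k}{\omega_k^2}.$$

The matrix $\Gamma$ is block diagonal over communities of level $u$, and its rows sum to zero. For an end $a$ in such a community $I$, this gives
$$\mathbb E\phi(x_a)^2=g^2\theta_a^2+\frac1{n_u}\Bigl(\sum_k\frac{e_k}{\omega_k^2}\Bigr)\sum_{a'\ne a,\ x_{a'}\in I}\theta_{a'}^2 .$$
On $\mathcal B_u$ it follows that
$$\mathbb E\sum_{e\text{ old}}(\nabla_e\phi)^2\le2\sum_a\mathbb E\phi(x_a)^2\le4g^2\Phi(h)+2\Phi(h)\sum_k\frac{2D_ue_k}{\omega_k^2}.$$
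Adding the terms and using the definition of $\omega_k$, we obtain
$$\mathbb E[\Phi(h-\phi)\mid\mathcal H_u]\le(1-2g+4g^2)\Phi(h).\tag{8}$$

*All windows.* We have $2g=\sum_kr_k\lambda_k/\omega_k\le2\varepsilon$, so the factor in (8) is at most $e^{-2g(1-2\varepsilon)}$. By (3),
$$\frac{\lambda_k}{\omega_k}\ge1-\varepsilon-\min\bigl\{1,\,2(M+5)(1-1/A)^{u+1-k}\bigr\}.$$
The minima sum to $O(\log(M+5))$, and $r_k\le2/c$. Hypothesis 2 thus gives $2g\ge(1-\varepsilon)\sum_kr_k-o(1)$, uniformly over windows. The levels outside the windows contribute $o(1)$ to $R_\ell$.

Apply (8) to the windows in decreasing order, each time on the event $\mathcal B_u\in\mathcal H_u$. For the final $h$, the quantity $\mathbb E[\Phi(h);\mathcal B]$ is at most $\exp(-(1-4\varepsilon)R_\ell+o(1))$ times the initial expected energy. Together with (1), this proves both energy bounds.

In case (b), the corrections from different windows are orthogonal, and the expected energy on the relevant events never exceeds $2\lambda_\ell$. Hence, by (3),
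$$\mathbb E[\|h-\varphi\|^2;\mathcal B]\le2\lambda_\ell\sum_{k<\ell}\frac{r_k}{\lambda_k}\le\frac{8A}c\to0 .\qquad∎$$

## 6 Random walks and the exponential law

Let $C_r(x,y)$ be the commute time of the chain with generator $-L_r$.

**Theorem 6.1** (Exponential law). *Assume Hypotheses 1 and 2. For every deterministic sequence of pairs $x\ne y$, of levels $\ell$,*
$$\frac{\log(1+R_r(x,y))}{R_\ell}\to1\qquad\text{and}\qquad\frac{C_r(x,y)}{NR_r(x,y)}\to1$$
*in probability.*

*Proof.* Passing to subsequences, we may assume that $R_\ell$ converges in $[0,\infty]$.

If $R_\ell\to\infty$, apply Markov's inequality to Propositions 4.4(a) and 5.1(a). With high probability, $\log(1+R_r)$ lies between $(1-2\varepsilon')R_\ell$ and $(1+2\varepsilon')R_\ell$.

If the limit is finite and positive, put $Y=(1+R_r)e^{-R_\ell}$. The same propositions give
$$\mathbb E[Y+Y^{-1}-2;\,\mathcal A\cap\mathcal B]\le O(\varepsilon')+o(1).$$
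The integrand equals $(Y-1)^2/Y$ and $\varepsilon'$ is arbitrary, so $Y\to1$ in probability.

If $R_\ell\to0$, put $Y=R_r/R_\ell$. Proposition 4.4(a) gives $\mathbb E[Y\mid\mathcal A]\le1+\varepsilon'+o(1)$. Inserting the deterministic minimizer in the first formula of (1) gives $\mathbb EY^{-1}\le1$. As before, $Y\to1$.

For the second limit, Lemma 4.2 shows that with high probability $x$ and $y$ belong to the connected set $S(V)$, which has $(1-o(1))N$ vertices. ∎

In our time scale, the collapse of [1] is the statement $C_r\sim2N/d$.

**Corollary 6.2.** *Under Hypotheses 1 and 2, with equivalences understood in probability:*

*(a) $C_r(x,y)\sim2N/d$ if and only if $d\sum_{k=1}^\ell1/c_k\to0$.*

*(b) $C_r(x,y)\sim NR_\ell$ if and only if $R_\ell\to0$.*

*(c) If $R_\ell\to\tau\in(0,\infty)$, then $C_r(x,y)\sim N(e^\tau-1)$.*

*Proof.* Parts (b) and (c) follow from Theorem 6.1, because $e^\tau-1>\tau$ for $\tau>0$. Since $d\to\infty$, the theorem also shows that the collapse is equivalent to $R_\ell\sim2/d$. As $\lambda_0=d+1$, level $0$ contributes $(2+o(1))/d$ to (2). The other levels contribute between $\frac12$ and $2$ times $\sum_{k=1}^\ell1/c_k$. ∎

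Example 3.3(a) shows what happens beyond the collapse. Let $\ell\to\infty$.

- If $\sigma\gg M$, then $C_r\sim N\ell/(3\sigma)$, so commute times determine the level of a pair to first order.
- If $\sigma=M/3$, then $C_r\sim N(e^{\ell/M}-1)$.
- If $\log M\ll\sigma\ll M$ and $\ell=M$, the deterministic resistance is $o(\log N)$, whereas $R_r=N^{(1+o(1))/(3\sigma\log2)}$.

The scale $\log M$ in Hypothesis 2 cannot be lowered.

**Proposition 6.3.** *In Example 3.3 take $\sigma_k=\sigma=\frac18\log M$. Then a given pair of level $M$ is disconnected with high probability.*

*Proof.* Let $\mathcal D_k$ be the event that no edge leaves the level-$k$ community of $x$. All edge probabilities involved tend to zero and $c_{k+1}\le2\sigma$. Thus $\mathbb P(\mathcal D_k)\ge e^{-3\sigma}=M^{-3/8}$.

Consider only the multiples $k<M$ of $\lceil\sqrt M\rceil$. The expected number of these events that occur tends to infinity. For two such levels $j<k$, the edges relevant to both events have total probability at most $2\sigma2^{j-k}=o(1)$. Hence, uniformly,
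$$\mathbb P(\mathcal D_j\cap\mathcal D_k)=(1+o(1))\mathbb P(\mathcal D_j)\mathbb P(\mathcal D_k).$$
By Chebyshev's inequality, some $\mathcal D_k$ occurs with high probability. ∎

## 7 The pseudo-inverse Laplacian and the algebraic connectivity

Write $\alpha(L)$ for the second smallest eigenvalue of $L$. Since $\lambda_k\ge\Lambda_M\ge\lambda_M/2$, we have $\alpha(L_d)\in[\lambda_M/2,\lambda_M]$.

**Theorem 7.1.** *Assume Hypotheses 1 and 3, and suppose that $M\to\infty$ and $R_M\to\tau\in[0,\infty)$. Then the graph is connected with high probability, and in probability*
$$\frac{\|L_r^+-e^\tau L_d^+\|}{\|L_d^+\|}\to0,\qquad\frac{\alpha(L_r)}{\alpha(L_d)}\to e^{-\tau}.$$

*Proof.* Connectivity follows from Lemma 4.2. Summing Proposition 4.4(c) over $k$ shows that $\lambda_M\|L_r^+\|$ is bounded in probability. The same proposition then gives
$$\lambda_M\Bigl\|L_r^+\sum_{k<M-j}E_k\Bigr\|=O_{\mathbb P}(\varsigma^j),$$
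uniformly in $j$. By (3), the corresponding quantity for $L_d^+$ also decays geometrically.

For fixed $j$, the remaining levels span a space of bounded dimension. It therefore suffices to treat one unit vector $\varphi\in\operatorname{ran}E_\ell$ with $M-\ell$ bounded. For such levels $R_\ell\to\tau$.

Put $\lambda_*=e^{-\tau}\lambda_\ell$, and take $h$ from Proposition 5.1(b). Then $h\perp\mathbf1$ and $\langle h,\varphi\rangle=1$. On the event of connectivity,
$$X:=\frac{\|L_r^{1/2}(h-\lambda_*L_r^+\varphi)\|^2}{\lambda_*}=\frac{\langle h,L_rh\rangle}{\lambda_*}+\lambda_*\langle\varphi,L_r^+\varphi\rangle-2 .$$
Propositions 4.4(b) and 5.1(b) give $\mathbb E[X;\mathcal A\cap\mathcal B]\le O(\varepsilon')+o(1)$. Furthermore,
$$\|L_r^+\varphi-\varphi/\lambda_*\|\le\bigl(\|L_r^+\|X/\lambda_*\bigr)^{1/2}+\|h-\varphi\|/\lambda_* .$$
Since $\lambda_M/\lambda_*$ is bounded and $\varepsilon'$ is arbitrary, $\lambda_M$ times the left side tends to zero in probability. This proves the first limit. The second follows from $\alpha(L)=1/\|L^+\|$. ∎

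In Example 3.3(b), every edge count between siblings is asymptotically equal to its mean. The algebraic connectivity is nevertheless smaller than its deterministic value by the arbitrarily large factor $e^\tau$.

## 8 The spectral threshold for deep communities

We now join two communities whose internal hierarchies may differ. Let $V_1,V_2$ have $n$ vertices each. On $V_i$, independently sample a regular ultrametric graphon satisfying the assumptions of Theorem 7.1, with limit $\tau_i$. Add every edge between $V_1$ and $V_2$ independently with probability $w$. This is again a sample of an ultrametric graphon, and we call its Laplacian $L$.

Put $\rho_i=\alpha(L_d^{(i)})/n$, and assume that $\rho_1/w$ and $\rho_2/w$ have finite positive limits. The community vector is
$$\chi=(\mathbf1_{V_1}-\mathbf1_{V_2})/\sqrt{2n}.$$
By the computation in [1, Section 7], $\chi$ is the Fiedler vector of $\mathbb EL$ when $w<p^*=\min_i\rho_i$. It is orthogonal to the Fiedler space when $w>p^*$.

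Let $z=nw$, and let $L_\times$ be the expected Laplacian of the crossing edges. It has eigenvalue $0$ on $\mathbf1$, eigenvalue $2z$ on $\chi$, and eigenvalue $z$ on their orthogonal complement. Define
$$\kappa=\frac2{e^{\tau_1}+e^{\tau_2}},\qquad L_*=\bigl(e^{-\tau_1}L_d^{(1)}\oplus e^{-\tau_2}L_d^{(2)}\bigr)+\kappa L_\times .$$

**Proposition 8.1.** *In this setting, $z\|(L+z)^{-1}-(L_*+z)^{-1}\|\to0$ in probability.*

*Proof.* All estimates on random quantities below are in probability. Let $L_0=L_r^{(1)}\oplus L_r^{(2)}$ and $\Gamma=L_0^+$. We may assume that both sides are connected. The number $z$ is comparable to $\lambda_M$ on either side. Hence $nz\to\infty$, and $w\to0$ by (3).

*Two properties of $\Gamma$.* For independent uniform $x,y\in V_i$, the level of the pair is within $O_{\mathbb P}(1)$ of the top. By Theorem 6.1 their resistance inside $V_i$ tends to $e^{\tau_i}-1$. By Proposition 4.4(c), this convergence holds in $L^2$ on $\mathcal A$. The identity
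$$\Gamma_{xx}=\frac1n\sum_yR_r(x,y)-\frac1{2n^2}\sum_{y,y'}R_r(y,y')$$
now gives
$$\frac1n\sum_{x\in V_i}\Bigl(\Gamma_{xx}-\frac{e^{\tau_i}-1}2\Bigr)^2\to0 .\tag{9}$$
In particular $\operatorname{tr}\Gamma=O(n)$. By Theorem 7.1 and (3), for each $\varepsilon>0$ only boundedly many eigenvalues of $\Gamma$ exceed $\varepsilon/z$, and all are $O(1/z)$. Since $nz\to\infty$,
$$\operatorname{tr}\Gamma^2=o(n/z).\tag{10}$$

*Reduction to bounded dimension.* Fix a large $T$. Let $\mathcal L$ be spanned by $\mathbf1$, $\chi$ and the eigenspaces of $L_d^{(1)}$ and $L_d^{(2)}$ with eigenvalues at most $Tz$. For a unit vector $f\perp\mathcal L$, the inequality $L\succeq L_0$ and Theorem 7.1 give, uniformly,
$$\|z(L+z)^{-1}f\|^2\le z\langle f,\Gamma f\rangle\le O(1/T)+o(1).$$
The same bound holds for $L_*$.

By (3), $\mathcal L$ has bounded dimension, and its unit vectors have entries $O(n^{-1/2})$. The two resolvents agree on $\mathbf1$. It remains to compare them on $\varphi=\chi$ and on a unit vector $\varphi\in\mathcal L$ in the range of some $E_k$ on side $i$.

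In the first case put $\mu=0$ and $u=\chi$. In the second put $\mu=e^{-\tau_i}\lambda_k$ and $u=\mu\Gamma\varphi$. In both cases $L_0u=\mu\varphi$, and $\|u-\varphi\|=o(1)$ by Theorem 7.1.

*An approximate eigenvector.* For a crossing pair $e=(x,y)$, let $\mathbf b_e=\delta_x-\delta_y$. Let the columns of $B$ be the vectors $\mathbf b_e$ of the crossing edges that are present. Then $L=L_0+BB^\top$. Put
$$Z=BB^\top-L_\times,\qquad h=u-\kappa\Gamma Z\varphi,\qquad\zeta=B^\top(h-\kappa\varphi).$$
We take expectations over the crossing edges only. Since $(\nabla_e\varphi)^2=O(1/n)$, independence and (10) give
$$\mathbb E\|\Gamma Z\varphi\|^2=O(w\operatorname{tr}\Gamma^2)=o(1),\qquad\mathbb E\langle\chi,Z\varphi\rangle^2=O(w)=o(z^2).\tag{11}$$
In particular $\|h-\varphi\|=o(1)$.

Let $r=\kappa^{-1}-1=\sum_i(e^{\tau_i}-1)/2$, and let $Z^{(e)}$ be $Z$ without the summand of $e$. If $e=(x,y)$ is present, then
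$$\zeta_e=\nabla_e(u-\varphi)+\kappa\bigl[r-(1-w)(\Gamma_{xx}+\Gamma_{yy})\bigr]\nabla_e\varphi-\kappa\,\mathbf b_e^\top\Gamma Z^{(e)}\varphi .$$
The last term is independent of the presence of $e$. Its second moment can only increase when $Z^{(e)}$ is replaced by $Z$. Using $\|L_\times\|=2z$, (9) and (11), we obtain
$$\mathbb E\|\zeta\|^2\le6z\|u-\varphi\|^2+\frac{Cw}n\sum_{x\in V_1,\,y\in V_2}\bigl[r-(1-w)(\Gamma_{xx}+\Gamma_{yy})\bigr]^2+6z\,\mathbb E\|\Gamma Z\varphi\|^2=o(z).$$

The operator $L_0\Gamma$ projects onto $\{\mathbf1,\chi\}^\perp$, and $Z\varphi\perp\mathbf1$. Direct substitution therefore gives
$$Lh=L_*\varphi+\kappa\langle\chi,Z\varphi\rangle\chi+B\zeta .$$
Since $BB^\top\preceq L$, we have $\|(L+z)^{-1}B\|\le z^{-1/2}$. Add $zh$ to both sides and apply $(L+z)^{-1}$ to get
$$(L+z)^{-1}(L_*+z)\varphi=\varphi+o(1).$$
As $\varphi$ is an eigenvector of $L_*$, the two resolvents agree on it up to $o(1/z)$. Letting $T\to\infty$ completes the proof. ∎

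**Theorem 8.2.** *In the setting of this section, let $v\perp\mathbf1$ be a unit Fiedler vector of $L$, and put*
$$p_{\rm eff}=\frac{e^{\tau_1}+e^{\tau_2}}2\,\min_ie^{-\tau_i}\rho_i .$$

1. *If $\lim w/p_{\rm eff}<1$, then $|\langle v,\chi\rangle|\to1$ in probability.*
2. *If $\lim w/p_{\rm eff}>1$, then $\langle v,\chi\rangle\to0$ in probability.*

*The possible values of $\lim p_{\rm eff}/p^*$ are exactly the numbers in $(1/2,\infty)$.*

*Proof.* The eigenvalue of $L_*$ on $\chi$ is $2\kappa z$. Its smallest eigenvalue on $\{\mathbf1,\chi\}^\perp$ is
$$n\min_ie^{-\tau_i}\rho_i+\kappa z=\kappa n(p_{\rm eff}+w).$$
The difference is $\kappa n(p_{\rm eff}-w)$, which has order $z$ in both cases. Both conclusions follow from Proposition 8.1, by applying Weyl's inequality and the Davis–Kahan theorem to the resolvents on $\mathbf1^\perp$.

The limiting ratio exceeds $1/2$, because $(e^{\tau_1}+e^{\tau_2})e^{-\tau_i}>1$ for both $i$. Conversely, use Example 3.3(b) on both sides, with the same $M$ and with parameters $(\tau_i,\beta_i)$. Then $\rho_i=4\beta_i\log^2M/n^2$. Choosing $\beta_2=\beta_1\max(1,e^{\tau_2-\tau_1})$ gives
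$$p_{\rm eff}/p^*=\tfrac12\bigl(1+e^{\tau_2-\tau_1}\bigr),$$
which takes every value in $(1/2,\infty)$. ∎

When $\tau_1=\tau_2$, internal and crossing edges are weakened by the same factor, and the threshold of [1] survives. When $\tau_1\ne\tau_2$, the threshold can move in either direction. Sampling can then hide from the Fiedler vector a partition that the deterministic Laplacian detects, or reveal one that it misses.

## References

[1] Á. A. Morán Ledezma, *Ultrametric graphons and hierarchical community networks: spectral theory and applications*, arXiv:2605.13423 (2026).

[2] U. von Luxburg, A. Radl, M. Hein, Hitting and commute times in large random neighborhood graphs, *J. Mach. Learn. Res.* 15 (2014), 1751–1798.

[3] A. Ottolini, S. Steinerberger, Concentration of hitting times in Erdős–Rényi graphs, *J. Graph Theory* (2024).

[4] R. Vizuete, F. Garin, P. Frasca, The Laplacian spectrum of large graphs sampled from graphons, *IEEE Trans. Netw. Sci. Eng.* 8 (2021), 1711–1721.

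[5] D. A. Spielman, N. Srivastava, Graph sparsification by effective resistances, *SIAM J. Comput.* 40 (2011), 1913–1926.

[6] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012), 389–434.

[7] L. Lei, X. Li, X. Lou, *Consistency of spectral clustering on hierarchical stochastic block models*, arXiv:2004.14531.

[8] P.-Y. Chen, A. O. Hero, Phase transitions in spectral community detection, *IEEE Trans. Signal Process.* 63 (2015); arXiv:1409.3207.

[9] D. A. Dawson, L. G. Gorostiza, Percolation in an ultrametric space, *Electron. J. Probab.* 18 (2013), no. 12.

[10] V. Koval, R. Meester, P. Trapman, Long-range percolation on the hierarchical lattice, *Electron. J. Probab.* 17 (2012); arXiv:1004.1251.

[11] D. A. Dawson, L. G. Gorostiza, Transience and recurrence of random walks on percolation clusters in an ultrametric space, *J. Theoret. Probab.* 31 (2018); arXiv:1504.07925.

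[12] J. Ding, Z. Fan, L.-J. Huang, *Polynomial lower bound on the effective resistance for the one-dimensional critical long-range percolation*, arXiv:2405.03460.

[13] J. Ding, Z. Fan, L.-J. Huang, *The polynomial growth of effective resistances in one-dimensional critical long-range percolation*, arXiv:2504.21378.

[14] S. Kirkpatrick, Percolation and conduction, *Rev. Mod. Phys.* 45 (1973), 574–588.

[15] R. Lyons, Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[16] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963), 13–30.
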